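\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\Sl}{\mathcal S}
\newcommand{\Pe}{\mathcal P}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\Int}{\operatorname{int}}
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}

\title{Error bounds: the weakest monotone local conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the slope condition for error bounds of lower semicontinuous functions can be weakened among conditions that are local, invariant under isometries, and inherited by a function touching the given one from below. If such a condition guarantees an error bound in all complete metric spaces, then it implies a slope condition giving the same bound. In $\R^n$, $n\ge2$, one can do strictly better. For conditions that ignore additive constants and have an unbounded optimal gauge, we show that this gauge is concave and find the weakest condition with each such gauge. For finite convex functions on $\R^n$ with a nonempty bounded solution set, no condition in the class improves on the Kurdyka--\L ojasiewicz inequality. We also give two comparable polynomials with the same solution set and error bounds of order $1/4$: a condition in the class certifies this order for the first, while none certifies an order above $1/(4l)$ for the second, where $l\ge2$ is any prescribed integer.
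\end{abstract}

\noindent\textbf{AMS classification:} 49J52; 49J53; 49K40; 90C30

\section{Introduction}

Error bounds estimate the distance from a point to the solution set of an inequality. Since this set is usually unknown, one looks for sufficient conditions that can be checked at each point from the behaviour of the function nearby. The standard conditions use slopes and subdifferentials; see, e.g., \cite{Iof00,AzeCor04,AzeCor17}. Cuong and Kruger \cite{CuoKru} arranged them in a hierarchy, in which the weakest local condition is the one involving the slope. We ask how far this hierarchy can be continued.

All functions $f:X\to\R_\infty:=\R\cup\{+\infty\}$ to which error bound conditions are applied are assumed lower semicontinuous. We write $[f\le0]:=\{x\in X\mid f(x)\le0\}$, and similarly for other inequalities. A \emph{$\varphi$-error bound} is an estimate
\begin{equation}\label{EB}
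d(x,[f\le0])\le\varphi(f(x)).
\end{equation}
It is \emph{of order $q$} if $\varphi(t)$ is a multiple of $t^q$. Let $\mathcal C^1$ be the family of homeomorphisms of $\R_+$ having a positive continuous derivative on $]0,+\infty[$. If $X$ is a complete metric space and $\varphi\in\mathcal C^1$, then \eqref{EB} holds on $[f>0]$ as soon as
\begin{equation}\label{KL}
|\nabla(\varphi\circ f)|(u)\ge1
\end{equation}
for all $u\in[f>0]$; see \cite[Theorem~4.1]{CuoKru}. This is the Kurdyka--\L ojasiewicz inequality. To compare it with other conditions, we first specify the competitors.

\begin{definition}\label{D1}
Let $\mathcal X$ be either the class of all complete metric spaces or the single Euclidean space $\R^n$. A \emph{test} $\T$ on $\mathcal X$ is a property of triples $(X,f,u)$, where $X\in\mathcal X$, $f:X\to\R_\infty$ and $u\in\dom f$. We express it by saying that \emph{$f$ passes $\T$ at $u$}, and require the following.
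\begin{itemize}
\item[(M)] Suppose $f$ passes at $u$, $Y\in\mathcal X$, $g:Y\to\R_\infty$, and $A$ is a distance-preserving map from a neighbourhood $U$ of $u$ into $Y$. If $g(Au)=f(u)$ and $g\circ A\le f$ on $U$, then $g$ passes at $Au$.
\end{itemize}
A function passes \emph{on a set} if it passes at all points of that set which lie in its domain. The test is \emph{level-independent} if adding a constant to $f$ does not affect the outcome.
\end{definition}

\begin{definition}\label{D2}
The \emph{gauge} of a test $\T$ on $\mathcal X$ is the function
\[
\varphi_\T(t):=\sup\{d(x,[f\le0])\mid X\in\mathcal X,\ f\text{ passes $\T$ on }[f>0],\ f(x)\le t\},\qquad t\ge0.
\]
The test is \emph{valid} if $\varphi_\T$ is finite and $\varphi_\T(t)\to0$ as $t\downarrow0$.
\end{definition}

Thus, $\varphi_\T$ is the least nondecreasing function for which $\T$ guarantees \eqref{EB}.

\begin{remark}\label{R1}
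\begin{enumerate}
\item Axiom (M) says that the test is local, respects isometries, and is not spoilt by faster descent. The test need not be expressed through derivatives or be stable under limits.
\item Condition \eqref{KL} is a test in both settings. The subdifferential conditions in \cite{CuoKru} imply it, so they need no separate treatment. On $\R^n$, another test is the requirement that
\[
\liminf_{s\downarrow0}\frac{f(u+sh)+f(u-sh)-2f(u)}{s^2}\le-c
\]
for some unit vector $h$, where $c>0$ is fixed. Second-order conditions of this kind were studied by Wu and Ye \cite{WuYe03} and Huang and Ng \cite{HuaNg04}.
\item Conditions involving the nonlocal slope or the distance $d(u,[f\le0])$, such as those in \cite[Theorem~5.1]{CuoKru}, are not tests. Neither are, in general, conditions with preferred directions or sign conditions on third and higher derivatives. We make no claims about them.
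\end{enumerate}
\end{remark}

There are three main results.
\begin{enumerate}
\item \emph{In the generality of \cite{CuoKru}, the slope condition cannot be improved by any test.} If $\T$ is a valid test on all complete metric spaces, then passing $\T$ on an open subset of $[f>0]$ implies \eqref{KL} there with $\varphi=\varphi_\T$ (Theorem~\ref{T3}).
\item \emph{In $\R^n$, $n\ge2$, it can.} If $\T$ is a valid level-independent test with unbounded gauge, then $\psi:=\varphi_\T^{-1}$ exists and is convex. On open sets, $\T$ implies an explicit test $\Pe_\psi$ with the same gauge (Theorem~\ref{T4}). For regular $\psi$ and $C^2$ functions without critical points, $\Pe_\psi$ is a single second-order inequality (Corollary~\ref{C4}).
\item \emph{The improvement disappears for convex functions.} Suppose $f:\R^n\to\R$ is convex and $[f\le0]$ is nonempty and bounded. Then no test passed by $f$, level-independent or not, has a smaller gauge than the best $\varphi$ in \eqref{KL} (Theorem~\ref{T5}).
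\end{enumerate}
For tests on $\R^n$ that depend on the level, we prove a minimum principle and lower bounds for the gauge, but we do not classify them.

Earlier necessity results for the slope assume an error bound for \emph{every} sublevel set of one function; see Az\'e and Corvellec \cite[Theorem~2.1]{AzeCor04} and Bolte, Daniilidis, Ley and Mazet \cite[Corollary~4]{BDLM}. We assume a bound only for the level zero, but for all functions passing the test. The main work is to glue pieces of such functions into new ones.

Several ingredients have close relatives. Axiom (M) resembles the monotonicity axiom for the descent moduli of Daniilidis, Miclo and Salas \cite{DMS}. Alvarez, Guichard, Lions and Morel \cite{AGLM} derived second-order equations from comparison, invariance and regularity axioms. Harvey and Lawson \cite{HarLaw} used radial functions to characterize the strong maximum principle for invariant equations. Our minimum principle is akin to the comparison with cones of Crandall, Evans and Gariepy \cite{CEG}. The sufficiency parts of Theorems~\ref{T3} and \ref{T4} adapt the usual penalty argument. To our knowledge, the converse parts and the lower bounds are new.

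Section~\ref{S2} introduces radial profiles. Sections~\ref{S3} and \ref{S4} treat metric and Euclidean spaces, respectively. Section~\ref{S5} deals with convex functions, and Section~\ref{S6} contains the examples.

\section{Preliminaries}\label{S2}

Open and closed balls are denoted by $B_r(x)$ and $\overline B_r(x)$. We set $d(x,\emptyset)=\inf\emptyset=+\infty$. The \emph{slope} of a function $F$ at $u\in\dom F$ is
\[
|\nabla F|(u):=\limsup_{y\to u,\ y\ne u}\frac{[F(u)-F(y)]_+}{d(u,y)}.
\]
It equals $0$ at isolated points of $X$, and $+\infty$ outside $\dom F$. For convex $F$ on $\R^n$ it equals $d(0,\partial F(u))$; see \cite[Lemma~2.2]{CuoKru}. A nondecreasing $\varphi:\R_+\to\R_+$ with $\varphi(0)=0$ is extended by $\varphi(t):=0$ for $t<0$ and $\varphi(+\infty):=+\infty$. The test \eqref{KL} is then denoted by $\Sl_\varphi$.

By (M), passing at $u$ depends only on the values of the function near $u$, so tests apply also to functions defined only near $u$. A distance-preserving map from a subset of $\R^n$ into $\R^n$ extends to an affine isometry of $\R^n$. Hence, on $\R^n$, it suffices to consider affine isometries in (M).

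Fix a test $\T$ on $\R^n$. A \emph{profile} is a nonincreasing right-continuous function $m:[0,b[\,\to\R_\infty$, where $0<b\le+\infty$. The function $m(\|\cdot\|)$ is then lower semicontinuous. We say that $m$ \emph{passes at $r$} if $m(r)<+\infty$ and $m(\|\cdot\|)$ passes $\T$ at one, and hence every, point of norm $r$. It is \emph{admissible on $[0,r[$} if it passes at all points of this interval.

\begin{lemma}\label{L2}
Suppose $\T$ is a test on $\R^n$.
\begin{enumerate}
\item Let $f:\R^n\to\R_\infty$, let $K\subset\R^n$ be compact, and let $z\in\R^n$. Then
\begin{equation}\label{k}
k(r):=\inf\{f(y)\mid y\in K,\ \|y-z\|\le r\}
\end{equation}
is a profile. If the infimum is attained at a point of $\Int K$ where $f$ passes, then $k$ passes at $r$.
\item If a profile $m$ passes at $r+c$, where $r,c\ge0$, then $m(\cdot+c)$ passes at $r$.
\item If $m$ is positive and admissible on $[0,r[$, where $0<r\le+\infty$, then $r\le\varphi_\T(m(0))$.
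\end{enumerate}
\end{lemma}

\begin{proof}
(i) We can assume $z=0$. Monotonicity is clear, and right continuity follows from compactness and lower semicontinuity. Let $w$ be the minimizer in question, and let $\|v\|=r$. Choose an affine isometry $A$ with $Av=w$, taking it linear if $\|w\|=r$. For $y$ near $v$, we have $Ay\in K$ and $\|Ay\|\le\|y\|$. Hence $k(\|y\|)\le f(Ay)$, with equality at $v$. Apply (M) to $A^{-1}$.

(ii) For a unit vector $e$, we have $m(\|y\|+c)\le m(\|y+ce\|)$ near $re$, with equality at $y=re$.

(iii) Extend $m(\|\cdot\|)$ by zero outside $B_r(0)$ and use Definition~\ref{D2} with $x=0$.
\end{proof}

\section{Error bound conditions in metric spaces}\label{S3}

\begin{theorem}\label{T3}
Suppose $\mathcal X$ is the class of all complete metric spaces.
\begin{enumerate}
\item If $\varphi:\R_+\to\R_+$ is nondecreasing and $\varphi(0)=0$, then the gauge of $\Sl_\varphi$ does not exceed $\varphi$.
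\item Let $\T$ be a valid test on $\mathcal X$, and let $\varphi:=\varphi_\T$. If $f$ passes $\T$ on an open set $\Omega\subset[f>0]$, then $f$ passes $\Sl_\varphi$ on $\Omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $f$ pass $\Sl_\varphi$ on $[f>0]$, let $x\in\dom f$, and let $\lambda\in\,]0,1[$. The function $F:=\varphi\circ f$ need not be lower semicontinuous, but Ekeland's construction still works; cf.\ \cite{KirSal}. Set
\[
D(y):=\{y'\mid F(y')+\lambda d(y,y')\le F(y)\}.
\]
Starting from $u_0:=x$, choose $u_{j+1}\in D(u_j)$ with $F(u_{j+1})\le\inf_{D(u_j)}F+2^{-j}$. The sequence has finite length, so it converges to some $u$. If $u_{j+1}\ne u_j$, then $F(u_{j+1})<F(u_j)$, and hence $f(u_{j+1})<f(u_j)$. Consequently, $f(u)\le f(u_j)$ and $F(u)\le F(u_j)$ for all $j$. It follows that $u\in D(u_j)$ for all $j$, and then that $D(u)=\{u\}$. Thus $|\nabla F|(u)\le\lambda<1$, which forces $f(u)\le0$. Finally, $\lambda d(x,u)\le F(x)$. Let $\lambda\uparrow1$.

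(ii) Let $u\in\Omega$ and $0<c<t:=f(u)<+\infty$. The set $C:=[f\le c]\cup(X\setminus\Omega)$ is closed and does not contain $u$. It is nonempty, since otherwise $f$ would be positive and pass everywhere, giving $\varphi(t)=+\infty$. We claim that
\begin{equation}\label{glue}
d(u,C)\le\varphi(t)-\varphi(c).
\end{equation}

Take a complete metric space $Z$, a function $h:Z\to\R_\infty$ passing on $[h>0]$, and a point $z$ with $h(z)\le c$. Collapse $C$ to a point and identify this point with $z$. Explicitly, let $Y$ be the disjoint union of $X\setminus C$ and $Z$. Keep the metric on $Z$, and set
\[
d_Y(x,x'):=\min\{d(x,x'),\,d(x,C)+d(x',C)\},\qquad d_Y(x,y):=d(x,C)+d(z,y)
\]
for $x,x'\in X\setminus C$ and $y\in Z$. This metric space is complete. Indeed, along a $d_Y$-Cauchy sequence in $X\setminus C$ the distances to $C$ converge. If their limit is $0$, the sequence converges to $z$. Otherwise it is Cauchy in $X$, with limit outside $C$.

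Let $g:=f$ on $X\setminus C$ and $g:=h$ on $Z$. Near each point of $X\setminus C$, the space $Y$ coincides isometrically with $X$. Moreover, $f>c\ge h(z)$ on $X\setminus C$. Hence $g$ is lower semicontinuous. By (M), applied to these local identifications and to the inclusion of $Z$ in $Y$, the function $g$ passes on $[g>0]$. Therefore
\[
\varphi(t)\ge d_Y(u,[g\le0])=d(u,C)+d(z,[h\le0]).
\]
Taking the supremum over $Z$, $h$ and $z$ proves \eqref{glue}.

Suppose $\varphi$ is left-continuous at $t$. For $c$ close to $t$, the right-hand side of \eqref{glue} is less than $d(u,X\setminus\Omega)$, so $0<d(u,[f\le c])\le\varphi(t)-\varphi(c)$. Given $\varepsilon>0$, choose $y_c\in[f\le c]$ with
\[
d(u,y_c)\le(1+\varepsilon)(\varphi(t)-\varphi(c))\le(1+\varepsilon)\big(\varphi(t)-\varphi(f(y_c))\big).
\]
Then $y_c\to u$ as $c\uparrow t$, and \eqref{KL} follows because $\varepsilon$ is arbitrary.

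Suppose $\varphi$ has a left jump at $t$. Then $|\nabla(\varphi\circ f)|(u)=+\infty$ unless $u$ is a local minimizer of $f$. If it were one, embed $X$ isometrically in a Banach space. By (M), applied to all translates of the embedding, the constant function $t$ would pass at every point of that space. This contradicts $\varphi(t)<+\infty$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item The theorem shows that replacing $\T$ with $\Sl_{\varphi_\T}$ loses no function passing on $[f>0]$ and does not change the gauge. The only extension of the slope condition in \cite{CuoKru} needed for this is to admit nonsmooth $\varphi$.
\item For a level-independent test with linear gauge, \eqref{glue} is immediate, and (ii) reduces to the argument of \cite{AzeCor04}. The gluing is what allows an arbitrary gauge and an arbitrary dependence on $f(u)$.
\end{enumerate}
\end{remark}

\section{Error bound conditions in Euclidean spaces}\label{S4}

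In $\R^n$ we cannot glue spaces, but we can glue profiles. Given a test $\T$ on $\R^n$ and numbers $s,r>0$, define
\[
\Theta(s,r):=\inf\{m(0)\mid m\text{ is admissible on $[0,r[$, and $m\ge s$ there}\},\qquad\Theta(s,0):=s.
\]
Set also $\Theta(+\infty,\cdot):=+\infty$. The next minimum principle holds for every valid test.

\begin{proposition}\label{P4}
Suppose $\T$ is a valid test on $\R^n$, $K\subset[f>0]$ is compact, and $f$ passes $\T$ on $\Int K$. Then, for all $z\in\R^n$ and $u\in K$,
\[
\inf_{y\in\bd K}\Theta(f(y),\|y-z\|)\le\Theta(f(u),\|u-z\|).
\]
\end{proposition}

\begin{proof}
We can assume that $z=0$ and that the right-hand side is finite. Let $r_1:=\|u\|$ and $t>\Theta(f(u),r_1)$. If $r_1>0$, choose a profile $m\ge f(u)$ admissible on $[0,r_1[$ with $m(0)<t$. With $k$ given by \eqref{k}, define
\[
H(r):=\begin{cases}\min\{m(r),k(r)\}&\text{if }0\le r<r_1,\\ k(r)&\text{if }r\ge r_1.\end{cases}
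\]
Since $k(r_1)\le f(u)$, this is a finite positive profile. It satisfies $H\le k$ and $H(0)<t$.

Let $E$ be the set of $r\ge0$ for which there is a $y\in\bd K$ with $\|y\|\le r$ and $f(y)\le H(r)$. Then $H$ passes at every $r\notin E$. Indeed, if $H(r)=k(r)$, the infimum in \eqref{k} is attained in $\Int K$, and we apply Lemma~\ref{L2}(i) and (M). Otherwise $r<r_1$, $H(r)=m(r)$ and $H\le m$ near $r$, so (M) applies again.

By Lemma~\ref{L2}(iii) and validity, $E\ne\emptyset$. Let $r_*:=\inf E$. By compactness and lower semicontinuity, there is a $y\in\bd K$ with $\|y\|\le r_*$ and $f(y)\le H(r_*)$. On $[0,\|y\|[$, the profile $H$ is admissible and $H\ge f(y)$. Hence $\Theta(f(y),\|y\|)\le H(0)<t$. This is also true if $y=0$.
\end{proof}

We now define the tests that turn out to be the weakest. Let $\mathcal K$ be the family of convex functions $\psi:\R_+\to\R_+$ vanishing exactly at $0$. They are homeomorphisms of $\R_+$. Given $f$ and $\psi$, write
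\[
F_z(y):=f(y)+\psi(\|y-z\|).
\]

\begin{definition}
Let $\psi\in\mathcal K$. A point $z\in\R^n$ \emph{traps} $u\in\dom f$ if $F_z(y)\ge F_z(u)$ for all $y$ near $u$, with strict inequality whenever $y$ is not on the segment $[z,u]$. The function $f$ passes $\Pe_\psi$ at $u$ if no point traps $u$.
\end{definition}

The segment is needed to accommodate affine pieces of $\psi$. Away from them, trapping contradicts a minimum principle directly.

\begin{lemma}\label{L4}
Suppose $\psi\in\mathcal K$, $z$ traps $u$, and $r:=\|u-z\|$. Suppose $\psi$ is not affine on any interval $[a,r]$ with $0\le a<r$. Then, for every sufficiently small closed ball $K$ centred at $u$, there is a $z'$ such that $\inf_{\bd K}F_{z'}>F_{z'}(u)$.
\end{lemma}

\begin{proof}
If $r=0$, take $z':=z$. Otherwise, assume $z=0$ and $u=re$. Let $K$ have radius $\kappa<r$ and lie in the neighbourhood where the trapping inequalities hold. Set $a:=r-\kappa/2$ and $z':=ce$, where $0<c<r-\kappa$.

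The compact set $K_1:=\{y\in\bd K\mid\|y\|\ge a\}$ misses $[0,u]$, so $\inf_{K_1}F_0>F_0(u)$. The same inequality holds for $F_{z'}$ if $c$ is small. For $y\in\bd K\setminus K_1$, convexity gives
\begin{align*}
F_{z'}(y)&\ge F_0(y)-[\psi(\|y\|)-\psi(\|y\|-c)]\ge F_0(u)-[\psi(a)-\psi(a-c)]\\
&>F_0(u)-[\psi(r)-\psi(r-c)]=F_{z'}(u).
\end{align*}
The last inequality is strict because $\psi$ is not affine on $[a,r]$.
\end{proof}

\begin{theorem}\label{T4}
Suppose $n\ge2$.
\begin{enumerate}
\item Let $\psi\in\mathcal K$, $f:\R^n\to\R_\infty$, $\delta,\mu\in\,]0,+\infty]$, and either $\bar x\in[f\le0]$ or $\delta=+\infty$. If $f$ passes $\Pe_\psi$ on $B_\delta(\bar x)\cap[0<f<\mu]$, then
\[
d(x,[f\le0])\le\psi^{-1}(f(x))\quad\text{for all }x\in B_{\delta/2}(\bar x)\cap[0<f<\mu].
\]
\item For every $\psi\in\mathcal K$, $\Pe_\psi$ is a level-independent test on $\R^n$ with gauge $\psi^{-1}$.
\item Let $\T$ be a valid level-independent test on $\R^n$ with unbounded gauge. Then $\varphi_\T=\psi^{-1}$ for some $\psi\in\mathcal K$. Every function passing $\T$ on an open set passes $\Pe_\psi$ on that set.
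\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $0<r<d(x,[f\le0])$, so that $K:=\overline B_r(x)\subset B_\delta(\bar x)\cap[f>0]$. It suffices to show that $f(x)\ge\psi(r)$. Suppose not. For $z$ near $x$, we have
\[
F_z(x)<\min\{\mu,\psi(r-\|x-z\|)\}.
\]
Hence all minimizers of $F_z$ on $K$ lie in $B_r(x)\cap[f<\mu]$. The function $v(z):=\min_KF_z$ is locally Lipschitz. By Rademacher's theorem, we can choose such a $z$ at which $v$ is differentiable.

For every minimizer $y$, the convex function $f(y)+\psi(\|y-\cdot\|)$ majorizes $v$ and agrees with it at $z$. Thus $\nabla v(z)$ is one of its subgradients at $z$. If $y\ne z$, this makes $\nabla v(z)$ a positive multiple of $z-y$. So all minimizers lie on one ray issuing from $z$. The farthest one is trapped by $z$, a contradiction.

(ii) In the setting of (M), if $Az$ traps $Au$ for $g$, then $z$ traps $u$ for $f$. Thus $\Pe_\psi$ is a test, and it is clearly level-independent. By (i), its gauge is at most $\psi^{-1}$.

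For the opposite inequality, it suffices to show that $f:=t-\psi(\|\cdot\|)$ passes everywhere. Since $F_0$ is constant, $0$ traps no point. Suppose $z\ne0$ traps $u$. Then $u$ locally maximizes the norm on the sphere through $u$ centred at $z$. As $n\ge2$, this gives $u=\lambda z$ with $\lambda\ge1$. By convexity, $F_z$ does not increase along the ray $\{\lambda'z\mid\lambda'\ge\lambda\}$. This contradicts the strict inequality off $[z,u]$.

(iii) \emph{Step 1: the function $\psi$.} Set $\psi(0):=0$ and
\[
\psi(r):=\inf\{m(0)-m(r-)\mid m\text{ is admissible on }[0,r[\,\},\qquad r>0,
\]
where $m(r-)$ denotes the left limit. This function is nondecreasing, and level independence gives $\Theta(s,r)=s+\psi(r)$. For $r,t>0$,
\begin{equation}\label{inv}
\psi(r)<t\ \Rightarrow\ r\le\varphi_\T(t),\qquad\quad r<\varphi_\T(t)\ \Rightarrow\ \psi(r)\le t.
\end{equation}
The first implication follows from Lemma~\ref{L2}(iii). For the second, take $f$ and $x$ as in Definition~\ref{D2} with $d(x,[f\le0])>r$, and apply Lemma~\ref{L2}(i) with $z=x$ and $K=\overline B_r(x)$. Since $\T$ is valid and $\varphi_\T$ is unbounded, \eqref{inv} gives $0<\psi(r)<+\infty$ for $r>0$.

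We can make any function positive on a compact set $K$ by adding a constant. Hence Proposition~\ref{P4} shows that
\begin{equation}\label{MP}
\inf_{\bd K}F_z\le F_z(u)\quad\text{for all }u\in K,\ z\in\R^n
\end{equation}
whenever $f$ passes $\T$ on $\Int K$. In particular, if $m$ is admissible on $[0,b[$, $b<+\infty$, then
\begin{equation}\label{mon}
m(a)-m(b-)\ge\psi(b)-\psi(a)\quad\text{for all }a\in[0,b[.
\end{equation}
This is trivial if $m(b-)=-\infty$. Otherwise, extend $m(\|\cdot\|)$ by the value $m(b-)$ and use \eqref{MP} with $K=\overline B_b(0)$ and $z=0$.

\emph{Step 2: convexity.} Let $a\ge0$, $c>0$, and let $m$ be admissible on $[0,a+2c[$. By Lemma~\ref{L2}(ii), $m(\cdot+c)$ is admissible on $[0,a+c[$. So \eqref{mon} gives
\[
m(a+c)-m((a+2c)-)\ge\psi(a+c)-\psi(a).
\]
Also $m(0)-m(a+c)\ge\psi(a+c)$. Adding these inequalities and taking the infimum over $m$, we obtain
\[
\psi(a+2c)+\psi(a)\ge2\psi(a+c).
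\]
With $a=0$, this yields continuity at $0$. Being monotone and midpoint convex, $\psi$ is convex. Thus $\psi\in\mathcal K$, and $\varphi_\T=\psi^{-1}$ by \eqref{inv}.

\emph{Step 3: no point is trapped.} Suppose $f$ passes $\T$ on an open set $\Omega$ and $z$ traps $u\in\Omega$. We can assume $z=0$. By \eqref{MP} and Lemma~\ref{L4}, $r:=\|u\|>0$ and $\psi$ is affine, with some slope $p$, on an interval $[r-\kappa,r]$. Take $\kappa\in\,]0,r[$ so small that $K:=\overline B_\kappa(u)$ lies in $\Omega$ and the trapping inequalities hold on $K$. Write $u=re$.

Apply \eqref{MP} to the ball $\overline B_{\kappa'}(u)$, where $0<\kappa'\le\kappa$. The infimum over its boundary is attained, and the only boundary point on $[0,u]$ is $(r-\kappa')e$. Hence $F_0(se)=F_0(u)$ for all $s\in[r-\kappa,r]$. Let $k$ be given by \eqref{k}. For $y\in K$ with $\|y\|\le s$, we have
\[
f(y)\ge F_0(u)-\psi(\|y\|)\ge F_0(u)-\psi(s).
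\]
If $s>r$, at least one of these inequalities is strict. Consequently,
\begin{align}
k(s)&=f(u)+p(r-s)&&\text{for }r-\kappa\le s\le r,\label{k1}\\
k(s)&>f(u)+\psi(r)-\psi(s)&&\text{for }s>r.\label{k2}
\end{align}

For $s\in\,]r-\kappa,r]$, the value $k(s)$ is attained at $se\in\Int K$. For $s>r$, any minimizer $y$ has $f(y)\le f(u)$. Therefore
\[
\|y\|\ge r\quad\text{and}\quad F_0(y)\le F_0(u)+\psi(s)-\psi(r).
\]
The infimum of $F_0$ over $\{y\in\bd K\mid\|y\|\ge r\}$ exceeds $F_0(u)$. So $y\in\Int K$ when $s$ is close to $r$. By Lemma~\ref{L2}(i), $k$ passes at all points of $]r-\kappa,b[$ for some $b>r$.

Define $m(s):=f(u)+p(r-s)$ for $s\le r$ and $m(s):=k(s)$ for $s>r$. By \eqref{k1}, $m$ passes on $]r-\kappa,b[$. Its affine part passes on $]r-\kappa,r[$, and hence on all of $[0,r[$ by Lemma~\ref{L2}(ii) and level independence. Thus $m$ is admissible on $[0,b[$. Now \eqref{mon} gives $f(u)-k(b)\ge\psi(b)-\psi(r)$, contradicting \eqref{k2}.
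\end{proof}

\begin{remark}
\begin{enumerate}
\item The unbounded gauges of valid level-independent tests are therefore exactly the concave homeomorphisms of $\R_+$. On open sets, $\Pe_\psi$ is the weakest level-independent test whose gauge equals $\psi^{-1}$.
\item The gauge of a level-independent test is unbounded as soon as one real-valued function passes everywhere on $\R^n$. This follows from Lemma~\ref{L2}(i) and (iii).
\item If $\psi(r)\ge\tau r$ for all $r$ and $|\nabla f|(u)<\tau$, then $u$ traps itself. So in this case $\Pe_\psi$ implies the condition $|\nabla f|(u)\ge\tau$ of \cite[Theorem~3.2]{CuoKru}. The gain from the tests $\Pe_\psi$ is confined to nonlinear bounds.
\end{enumerate}
\end{remark}

For smooth data, the weakest test can be written down explicitly.

\begin{corollary}\label{C4}
Suppose $\psi\in\mathcal K$ is $C^2$ on $]0,+\infty[$, $\psi''>0$, and $\psi'$ maps this interval onto itself. Let $f$ be $C^2$ and have no critical points on an open set $\Omega\subset\R^n$. Set
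\[
\nu:=\frac{\nabla f}{\|\nabla f\|},\qquad\rho:=(\psi')^{-1}(\|\nabla f\|),\qquad
M:=\psi''(\rho)\,\nu\nu^{T}+\frac{\psi'(\rho)}{\rho}\,(I-\nu\nu^{T}).
\]
Then $f$ passes $\Pe_\psi$ on $\Omega$ if and only if $\lambda_{\min}(\nabla^2f+M)\le0$ on $\Omega$, where $\lambda_{\min}$ denotes the least eigenvalue.
\end{corollary}

\begin{proof}
For $z:=u+\rho(u)\nu(u)$, the function $F_z$ has zero gradient and Hessian $\nabla^2f+M$ at $u$. If this matrix is positive definite, then $z$ traps $u$.

Conversely, suppose some $u\in\Omega$ is trapped. Take $K\subset\Omega$ and $z'$ from Lemma~\ref{L4}. The strict inequality there persists when $\psi$ is replaced with $\psi_\theta(r):=\psi(\theta r)/\theta$, where $\theta<1$ is close to $1$. Hence $f+\psi_\theta(\|\cdot-z'\|)$ has a local minimizer $w\in\Int K$. Since $\psi'(0+)=0$ and $\nabla f(w)\ne0$, we have $w\ne z'$. The first-order condition gives $\theta(z'-w)=\rho(w)\nu(w)$. The second-order condition then says that $\nabla^2f+\theta M$ is positive semidefinite at $w$. As $M$ is positive definite, so is $\nabla^2f+M$ at $w$.
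\end{proof}

\begin{remark}
In the H\"older case $\psi(r)=cr^p/p$, where $c>0$ and $p>1$, the inequality becomes
\begin{equation}\label{Hol}
\lambda_{\min}\Big(\nabla^2f+c^{\frac1{p-1}}\|\nabla f\|^{\frac{p-2}{p-1}}\big(I+(p-2)\nu\nu^T\big)\Big)\le0.
\end{equation}
For $p=2$, this is the negative curvature condition $\lambda_{\min}(\nabla^2f)\le-c$ from Remark~\ref{R1}(ii). By Theorem~\ref{T4}(iii), on $C^2$ functions without critical points, that condition cannot be weakened by any level-independent test with gauge $\sqrt{2t/c}$. For $p>2$, condition \eqref{Hol} allows the negative curvature to tend to zero together with the gradient.
\end{remark}

\section{Convex functions}\label{S5}

In this section, tests may depend on the level. For a convex function $f$, set
\[
\sigma(s):=\inf\{|\nabla f|(u)\mid f(u)=s\},\qquad\Phi(t):=\int_0^t\frac{ds}{\sigma(s)}.
\]
These quantities are familiar from the theory of the Kurdyka--\L ojasiewicz inequality; see \cite{BDLM} and the exact modulus of Wang and Wang \cite{WanWan}. Part (ii) below is essentially known and shows that part (i) is sharp.

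\begin{theorem}\label{T5}
Suppose $f:\R^n\to\R$ is convex, $[f\le0]$ is nonempty and bounded, and $t>0$.
\begin{enumerate}
\item If $\T$ is a test on $\R^n$ and $f$ passes $\T$ on $[0<f\le t]$, then $\varphi_\T(t)\ge\Phi(t)$.
\item If $\Phi(t)<+\infty$, then $\Phi$ is finite everywhere and $f$ passes $\Sl_\Phi$ on $[f>0]$.
\end{enumerate}
\end{theorem}

\begin{proof}
All sublevel sets of $f$ are compact. For a unit vector $\theta$, let
\[
h_\theta(s):=\max\{\langle\theta,y\rangle\mid f(y)\le s\},\qquad s\ge0.
\]
This function is concave, continuous and strictly increasing, and every maximizer $u$ satisfies $f(u)=s$. We write $h'_\theta$ for its right derivative.

Let $f(u)=s>0$, $p\in\partial f(u)$ and $\theta:=p/\|p\|$. The subgradient inequality gives $h_\theta(s)-h_\theta(s')\ge(s-s')/\|p\|$ for $0\le s'<s$. Taking $s'=0$ shows that $\sigma(s)\ge s/\operatorname{diam}[f\le s]>0$. By concavity,
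\begin{equation}\label{speed}
h'_\theta\ge1/\|p\|\quad\text{on }]0,s[.
\end{equation}
If $0<s'<s$ and $u'$ is a maximizer for $h_\theta(s')$, then, for $y$ near $u'$,
\[
\langle\theta,y-u'\rangle\le h_\theta(f(y))-h_\theta(s')\le h'_\theta(s')(f(y)-s').
\]
Hence $\theta/h'_\theta(s')\in\partial f(u')$, and $\sigma(s')\le\|p\|$. Thus $\sigma$ is nondecreasing.

(i) Take a partition $0=s_0<\dots<s_N=t$ and numbers $0<c_i<1/\sigma(s_i)$. By \eqref{speed}, there are unit vectors $\theta_i$ with $h'_{\theta_i}>c_i$ on $]0,s_i[$. Define a piecewise constant direction $\theta(s)$ on $[0,t[$ as follows. Use $\theta_1$ on $[0,s_1[$. On $[s_{i-1},s_i[$, $i\ge2$, keep the preceding direction $\theta$ until the first $s$ at which $h'_\theta(s)\le c_i$, if there is one, and use $\theta_i$ from that point on. The first such point is well defined because $h'_\theta$ is nonincreasing and right-continuous. Set
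\[
W(s):=\int_0^sh'_{\theta(\xi)}(\xi)\,d\xi,\qquad0\le s\le t.
\]
Then $W$ is continuous and strictly increasing, and $W(t)\ge\sum_ic_i(s_i-s_{i-1})$.

Fix $s\in\,]0,t]$, and let $\theta$ be the direction used immediately to the left of $s$. At a switch, the new direction has a strictly larger right derivative than the old one. Therefore
\begin{equation}\label{W}
h_\theta(s')-h_\theta(s)\le W(s')-W(s)\quad\text{for all }s'\in[0,t]\text{ near }s.
\end{equation}
Consider the positive profile $m(r):=W^{-1}(W(t)-r)$ on $[0,W(t)[$. Let $r:=W(t)-W(s)$, let $u$ be a maximizer for $h_\theta(s)$, and let $z:=u+r\theta$. Then $\|y-z\|\ge r-\langle\theta,y-u\rangle$. For $y$ near $u$ with $f(y)\le t$, inequality \eqref{W} yields
\[
W(t)-\|y-z\|\le W(s)+\langle\theta,y-u\rangle\le W(s)+h_\theta(f(y))-h_\theta(s)\le W(f(y)).
\]
Hence $m(\|y-z\|)\le f(y)$ for all $y$ near $u$, the case $f(y)>t$ being trivial. Equality holds at $u$. By (M), $m$ passes at $r$.

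Since $s$ was arbitrary, $m$ is admissible. Lemma~\ref{L2}(iii) gives
\[
\varphi_\T(t)\ge W(t)\ge\sum_ic_i(s_i-s_{i-1}).
\]
As $1/\sigma$ is nonincreasing, the supremum of these sums is $\Phi(t)$.

(ii) By the monotonicity of $\sigma$, the function $\Phi$ is finite, and $\Phi(s)-\Phi(s')\ge(s-s')/\sigma(s)$ for $0<s'<s$. Hence $|\nabla(\Phi\circ f)|(u)\ge|\nabla f|(u)/\sigma(f(u))\ge1$ on $[f>0]$.
\end{proof}

\begin{corollary}
There is a convex $C^2$ function $f:\R^2\to\R$, with $[f\le0]$ nonempty and compact, which passes no valid test on any of the sets $[0<f\le t]$, $t>0$.
\end{corollary}

\begin{proof}
In \cite[Section~4.3]{BDLM}, a convex $C^2$ function on $\R^2$ is constructed with minimum $0$ and a compact set of minimizers, for which \eqref{KL} holds on no set $[0<f<t]$ with any $\varphi\in\mathcal C^1$. Suppose $\Phi$ is finite for this function. The continuous function
\[
w(s):=\frac2s\int_{s/2}^s\frac{d\xi}{\sigma(\xi)}
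\]
satisfies $1/\sigma(s)\le w(s)\le1/\sigma(s/2)$. So $\varphi(s):=s+\int_0^sw$ belongs to $\mathcal C^1$ and satisfies \eqref{KL} on $[f>0]$, a contradiction. Thus $\Phi(t)=+\infty$ for all $t>0$, and Theorem~\ref{T5}(i) applies.
\end{proof}

\begin{remark}
Bolte, Nguyen, Peypouquet and Suter \cite[Section~6.2]{BNPS} observed that this function admits an error bound although it fails the Kurdyka--\L ojasiewicz inequality. The corollary shows that no other test can certify an error bound for it either.
\end{remark}

\section{Examples}\label{S6}

Points of $\R^2$ are now written as $(x,y)$. The next statement shows that no test can make use of descent of the fourth order.

\begin{proposition}\label{P6}
Suppose $a\in\mathcal C^1$, $L>0$ and $f:\R^2\to\R$. Suppose that, near each point of $\Gamma:=\,]0,L]\times\{0\}$, we have $f(x,y)=a(x)+O(y^4)$. If $f$ passes a test $\T$ on $\Gamma$, then $\varphi_\T(t)\ge a^{-1}(t)$ for all $t\in\,]0,a(L)]$.
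\end{proposition}

\begin{proof}
By decreasing $L$, it suffices to treat $t=a(L)$. Let $z:=(L,0)$ and $m(r):=a(L-r)$ for $0\le r<L$. If $w=(x,y)\in B_L(z)$, then $\|w-z\|\ge|L-x|+y^2/(2L)$. Hence, near each point of $\Gamma$ and for some $c>0$,
\[
m(\|w-z\|)\le a\Big(x-\frac{y^2}{2L}\Big)\le a(x)-cy^2\le f(w),
\]
with equality on $\Gamma$. By (M), $m$ is admissible on $[0,L[$. Apply Lemma~\ref{L2}(iii).
\end{proof}

\begin{example}
For an integer $l\ge2$, consider the polynomials
\[
f_1(x,y):=x^{4l}-x^{2l}y^2,\qquad f_2(x,y):=x^{4l}-y^4.
\]
Both are positive exactly on $\Omega:=\{|y|<|x|^l\}$, and $f_1\le f_2\le2f_1$ on $\Omega$. The distance from $(x,0)$ to the complement of $\Omega$ is comparable to $|x|^l$ for small $x$. So neither has an error bound of order greater than $1/4$ at the origin.

On the positive $x$-axis, the slope condition \eqref{KL} with $\varphi\in\mathcal C^1$ reads $\varphi'(x^{4l})\,4lx^{4l-1}\ge1$ for both functions. It therefore forces $\varphi(t)\ge t^{1/(4l)}$ for small $t$.

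On $\Omega$, we have $\partial_xf_1=2lx^{2l-1}(2x^{2l}-y^2)\ne0$ and $\partial_y^2f_1=-2x^{2l}$. Near the origin in $\Omega$,
\[
\|\nabla f_1\|\le4l|x|^{4l-1}+2|x|^{3l}\le8|x|^{3l}.
\]
For $p=4$ and $c=1/216$, the second diagonal entry of the matrix in \eqref{Hol} is at most $-2x^{2l}+12c^{1/3}x^{2l}=0$. By Corollary~\ref{C4}, $f_1$ passes $\Pe_\psi$ on $\Omega$ near the origin, with $\psi(r)=r^4/864$. Theorem~\ref{T4}(i) thus certifies the exact order $1/4$ for $f_1$, for every $l$.

Since $f_2\ge f_1$ on $\Omega$, the function $f_2$ has the same error bound. Nevertheless, by Proposition~\ref{P6}, every test passed by $f_2$ on $\Omega$ near the origin has $\varphi_\T(t)\ge t^{1/(4l)}$ for small $t$.
\end{example}

\begin{example}
The loss can be arbitrarily large even for linear error bounds. Given $\varphi\in\mathcal C^1$, let $a:=\varphi^{-1}$ and
\[
f(x,y):=\begin{cases}a(x)-y^4/a(x)^3&\text{if }x>0\text{ and }|y|<a(x),\\0&\text{otherwise.}\end{cases}
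\]
This function is continuous. On $[f>0]$ it is $C^1$, has no critical points, and satisfies
\[
f(x,y)\ge a(x)-|y|\ge d((x,y),[f\le0]).
\]
Thus $f$ has a global linear error bound with constant $1$. By Proposition~\ref{P6}, every test that $f$ passes on $[f>0]$ has $\varphi_\T\ge\varphi$.
\end{example}

\end{document}
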